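\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\mc}{\mathcal}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sS}{\mathsf{S}}

\begin{document}

\begin{frontmatter}
\title{Yosida Approximation of Infinite-Dimensional LQ Mean Field Games with Additive Common Noise: An Exact Criterion and a Sharp Horizon Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Equilibria of linear-quadratic (LQ) mean field games (MFGs) in Hilbert spaces have been constructed over arbitrary finite horizons under the hypothesis that the Yosida approximations of a decoupling Riccati equation remain bounded. We determine how far this hypothesis reaches when the common noise is additive. Fix a generator $A$ and a bounded control operator $B$. The approximations remain bounded whenever the exact Riccati equation is solvable, for all choices of the other coefficients, if and only if $\|(\omega+iy-A)^{-1}B\|\to0$ as $|y|\to\infty$. For surjective $B$, this means that the semigroup is norm continuous for $t>0$. If the condition fails, then for each $\tau>0$ there is a game that is well posed over every horizon, although no subsequence of the approximations is bounded over the horizon $\tau$. We then show that approximating the generator differently need not help. For transport on the half-line with scalar coefficients, we compute the largest horizon that can be reached by eventually norm-continuous approximating semigroups with strongly convergent adjoints, and we prove that the Yosida scheme attains it. In an explicit game whose decoupling operator is the identity over every horizon, this barrier equals $\frac12\sqrt{1+x_1^2}=2.30\ldots$, where $x_1$ is the first positive root of $\tan x=x$.
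\end{abstract}
\end{frontmatter}

\section{Introduction}

Mean field games (MFGs) describe the equilibria of large populations of agents who interact through aggregate quantities \cite{HMC,LL}. In linear-quadratic (LQ) models, the equilibrium is determined by a linear forward-backward system. In finite dimensions this system is decoupled by a Riccati equation, which is in general nonsymmetric and may blow up \cite{Yong,BSYY,HZ}.

Delays, age structure and spatial structure lead to LQ MFGs in Hilbert spaces, whose theory was initiated in \cite{FGG,LF1}. The drift then contains an unbounded generator $A$, and the forward-backward system has only mild solutions. To reach arbitrary horizons, Federico, Ghilli and Gozzi \cite{FGG} replace $A$ by its Yosida approximations $A_n$, decouple the resulting systems by operators $\eta_n$, and pass to the limit. Their hypothesis is that the $\eta_n$ exist and are uniformly bounded, at least along a subsequence \cite[Assumption 3.2 and Remark 3.3]{FGG}. Liu and Firoozi \cite{LF} treat additive common noise. They prove existence for the resulting forward-backward stochastic evolution equations (FBSEEs), assuming that the $\eta_n$ are uniformly bounded and converge strongly. The same approximation is used in \cite[Section 3]{Qian}. We call the boundedness requirement the \emph{Yosida hypothesis}.

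In these works the hypothesis is verified for short horizons or for positive couplings. They leave open whether it merely restates the solvability of the exact Riccati equation, or whether it excludes well-posed games. If it does exclude them, one may also ask whether a better approximation of $A$ would recover them. Our contributions are as follows.
\begin{itemize}
\item[(i)] We characterize the pairs $(A,B)$, with $B$ bounded, for which the Yosida hypothesis is equivalent to the solvability of the exact Riccati equation in every game. They are the pairs for which $\|(\lambda-A)^{-1}B\|$ tends to zero along vertical lines (Theorem \ref{thm:criterion}). No sign or symmetry condition is imposed on the couplings.
\item[(ii)] For every other pair and every $\tau>0$, we construct a game that is well posed over all horizons and violates the hypothesis over the horizon $\tau$, along every subsequence. Its only interaction is a nonsymmetric terminal coupling whose square is zero.
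\item[(iii)] For transport on the half-line with $B=I$ and scalar coefficients, we find the exact horizon that can be reached by approximating the generator (Theorem \ref{thm:barrier}). The bound holds for all eventually norm-continuous approximating semigroups whose adjoints converge strongly, and the Yosida scheme attains it. It can be finite even when the exact decoupling operator is the identity over every horizon (Corollary \ref{cor:example}).
\end{itemize}

For Riccati equations with positive data, convergence under strong approximation of the semigroup and its adjoint is classical \cite{Gibson,BDDM}. For the indefinite algebraic equations of $H^\infty$ control, convergence was proved in \cite{IM} under compactness assumptions on the input operators. The case of compact $B$ in (i) is in the same spirit. To our knowledge, no necessary and sufficient condition was previously available.

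Our proofs borrow several ideas. Resolvent decay characterizes norm continuity by a theorem of You \cite{You}, and Lemma \ref{lem:plancherel} uses Plancherel's theorem as the proofs of that result do. The pairing of distant basis vectors in (ii) is familiar from spectral pollution \cite{LS}. The obstruction in (iii) is related to the failure of finite sections for operators of nonzero index \cite{Halmos,BS}.

Section \ref{sec:notation} collects the notation. Section \ref{sec:model} recalls the model and decouples it in mild form. Section \ref{sec:criterion} proves (i) and (ii), and Section \ref{sec:barrier} proves (iii).

\section{List of Notations}\label{sec:notation}
\begin{itemize}
\item $H,U,V$: Real separable Hilbert spaces, complexified when spectral arguments are used.
\item $W,W_0$: Independent $V$-valued Wiener processes with trace class covariances $Q,Q_0$; $\mc F^0$: Augmented filtration of $W_0$; $V_Q=Q^{1/2}V$.
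\item $\mc L$, $\mc L_2$: Bounded and Hilbert--Schmidt operators; $C_s$: Strongly continuous operator-valued functions. Their integrals are understood strongly.
\item $\mc M^2$, $\mc H^2$: $\mc F^0$-progressive processes with $\mathbb E\int|x(t)|^2dt<\infty$ and $\sup_t\mathbb E|x(t)|^2<\infty$, respectively.
\item $A$: Generator of a $C_0$-semigroup $S$ on $H$, with $\|S(t)\|\le M_Ae^{\alpha t}$ and $\alpha\ge0$; $R(\lambda,A)=(\lambda-A)^{-1}$.
\item $A_n=n^2R(n,A)-n$, for integers $n>2\alpha$: Yosida approximations; $S_n(t)=e^{tA_n}$; $A_\infty=A$. We have $\|S_n(t)\|\le M_Ae^{2\alpha t}$. Moreover, $S_n\to S$ and $S_n^*\to S^*$ strongly, uniformly on bounded intervals \cite{EN}.
\item $C$: A positive constant that may change between occurrences and does not depend on $n$.
\end{itemize}
All evolution equations are understood in the mild sense.

\section{LQ Mean Field Games with Additive Common Noise}\label{sec:model}

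\subsection{Limiting Game}
We consider the model that is studied over arbitrary horizons in \cite{LF}. Given the mean field $\bar x$, a representative agent controls
\[
dx=(Ax+Bu+F_1\bar x)\,dt+(Dx+F_2\bar x+\sigma)\,dW+\sigma_0\,dW_0
\]
and minimizes
\[
\mathbb E\int_0^T\Big(|M^{1/2}(x-\widehat F_1\bar x)|^2+|u|^2\Big)dt+\mathbb E\,|G^{1/2}(x(T)-\widehat F_2\bar x(T))|^2 .
\]
Here $B\in\mc L(U;H)$, $F_1,\widehat F_1,\widehat F_2\in\mc L(H)$, $D,F_2\in\mc L(H;\mc L_2(V_Q;H))$ and $\sigma,\sigma_0\in\mc L(V;H)$. The operators $M,G\in\mc L(H)$ are self-adjoint and nonnegative. By a \emph{game over $(A,B)$} we mean a choice of the remaining coefficients. The horizon $T$ is not part of this choice.

The Riccati equation of the individual control problem,
\[
\dot\Pi+A^*\Pi+\Pi A-\Pi BB^*\Pi+D^*\Pi D+M=0,\qquad \Pi(T)=G,
\]
has a unique nonnegative strongly continuous solution for all $t\le T$, which depends only on $T-t$ (see \cite{LF1,LF}). Set
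\[
\Lambda=D^*\Pi F_2+\Pi F_1-M\widehat F_1,\qquad K=-G\widehat F_2,
\]
and consider on $[t_0,T]$ the FBSEEs
\begin{equation}\label{fb}
\begin{aligned}
dx&=\big(Ax+(F_1-BB^*\Pi)x-BB^*p+f\big)dt+\sigma_0\,dW_0, & x(t_0)&=x_0,\\
dp&=-\big(A^*p-\Pi BB^*p+\Lambda x+g\big)dt+\widetilde p\,dW_0, & p(T)&=Kx(T)+\zeta,
\end{aligned}
\end{equation}
with unknowns $x,p\in\mc H^2$ and $\widetilde p\in\mc M^2$, the last taking values in $\mc L_2(V_{Q_0};H)$.

The mean-field consistency equations of \cite{LF} are the case $t_0=0$, $x_0=\bar\xi$, $f=0$, $g=D^*\Pi\sigma$, $\zeta=0$, where $\bar\xi\in H$ is the initial mean. The forward component is then the mean field, and $-p$ is the offset process of \cite{LF}. We call the game \emph{well posed over $[0,T]$} if these equations have exactly one solution for each $\bar\xi$.

\subsection{Decoupling Riccati Equation}
The decoupling equation is
\begin{equation}\label{ric}
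\dot\eta+A^*\eta+\eta A+\Psi(t,\eta)=0,\qquad\eta(T)=K,
\end{equation}
where
\[
\Psi(t,\eta)=\eta\big(F_1-BB^*\Pi(t)\big)-\Pi(t)BB^*\eta-\eta BB^*\eta+\Lambda(t).
\]
A mild solution of $\dot Y+A^*Y+YA+Z=0$ is a function $Y\in C_s$ such that
\begin{equation}\label{mild}
Y(t)=S^*(T-t)Y(T)S(T-t)+\int_t^TS^*(r-t)Z(r)S(r-t)\,dr .
\end{equation}

The map $\Psi$ is quadratic in $\eta$. Hence, for a terminal value of norm at most $m$, the Picard map of \eqref{ric} is a $\frac12$-contraction on a ball of radius $C(1+m)$, over an interval of length $c/(1+m)$. The constants depend only on local bounds for the semigroup and the coefficients. Consequently, \eqref{ric} has a unique maximal solution on an interval $(T-T^*,T]$. Its \emph{lifespan} $T^*\in(0,\infty]$ does not depend on $T$. If $T^*<\infty$, then
\begin{equation}\label{rate}
1+\|\eta(t)\|\ge\frac{c}{t-(T-T^*)},\qquad t\in(T-T^*,T].
\end{equation}

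As in \cite{FGG,LF}, let $\eta_n$ solve \eqref{ric} with $A_n$ in place of $A$ and with $\Psi$ unchanged. Since $A_n$ is bounded, $\eta_n$ is a strict solution. Put
\[
m_n(T)=\sup_{0\le t\le T}\|\eta_n(t)\|,
\]
with $m_n(T)=\infty$ if $\eta_n$ does not exist on $[0,T]$. Only large $n$ matter in the passage to the limit. We therefore read the Yosida hypothesis as $\limsup_nm_n(T)<\infty$. Its weak form, from \cite[Remark 3.3]{FGG}, is $\liminf_nm_n(T)<\infty$.

\subsection{Decoupling in Mild Form}
We need to establish well-posedness without the Yosida hypothesis. The preparatory results below carry out the classical decoupling argument \cite{Yong} directly for mild solutions.

\begin{lemma}[Product Rule]\label{lem:product}
Let $Y,Z\in C_s([t_0,T];\mc L(H))$ satisfy \eqref{mild}, and let $x\in\mc H^2$ solve $dx=(Ax+f)dt+\sigma_0dW_0$ with $f\in\mc M^2$. Then
\begin{equation}\label{prod}
Y(t)x(t)=S^*(T-t)Y(T)x(T)+\int_t^TS^*(r-t)(Zx-Yf)\,dr-\int_t^TS^*(r-t)Y\sigma_0\,dW_0 .
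\end{equation}
If $\sigma_0=0$, then also
\begin{equation}\label{quad}
\langle Y(t)x(t),x(t)\rangle=\langle Y(T)x(T),x(T)\rangle+\int_t^T\big(\langle Zx-Yf,x\rangle-\langle Yx,f\rangle\big)dr .
\end{equation}
\end{lemma}
\begin{proof}
Write $d\nu=f\,ds+\sigma_0dW_0$. For $r\ge t$ we have
\begin{equation}\label{subst}
S(r-t)x(t)=x(r)-\int_t^rS(r-s)\,d\nu(s).
\end{equation}
Apply \eqref{mild} to $x(t)$, substitute \eqref{subst}, and use the ordinary and stochastic Fubini theorems. The operator multiplying $-d\nu(s)$ is
\[
S^*(T-t)Y(T)S(T-s)+\int_s^TS^*(r-t)Z(r)S(r-s)\,dr=S^*(s-t)Y(s).
\]
This proves \eqref{prod}. For \eqref{quad}, pair \eqref{prod} with $x(t)$ and use \eqref{subst} again. By \eqref{prod} at time $s$, the vector paired with $-f(s)$ is $Y(s)x(s)$.
\end{proof}

\begin{lemma}[Decoupling]\label{lem:decouple}
Suppose that $\eta$ exists on $[t_0,T]\subset[0,T]$. Let $f,g\in L^2(t_0,T;H)$ and $\zeta\in H$ be deterministic, and let $x_0$ be square integrable and $\mc F^0_{t_0}$-measurable. Then \eqref{fb} has a unique solution. It satisfies $p=\eta x+\varsigma$ and $\widetilde p=\eta\sigma_0$, where
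\begin{equation}\label{varsigma}
-\dot\varsigma=A^*\varsigma-(\Pi+\eta)BB^*\varsigma+g+\eta f,\qquad\varsigma(T)=\zeta .
\end{equation}
If $\sigma_0=0$ and $x_0\in H$, then
\begin{equation}\label{apriori}
\sup_{t_0\le t\le T}\big(|x(t)|+|p(t)|\big)\le C\big(|x_0|+|\zeta|+\|f\|_{L^2}+\|g\|_{L^2}\big).
\end{equation}
The constant depends only on $T$ and on bounds for $\eta$, the semigroup and the coefficients. The same statements hold for $(A_n,\eta_n)$.
\end{lemma}
\begin{proof}
Suppose that the forward equation holds, and set $\varsigma=p-\eta x$ and $\widetilde\varsigma=\widetilde p-\eta\sigma_0$. We have
\[
\Psi(t,\eta)x-\eta\big((F_1-BB^*\Pi)x-BB^*p+f\big)=-\Pi BB^*\eta x+\eta BB^*\varsigma+\Lambda x-\eta f .
\]
By \eqref{prod}, the backward equation is therefore equivalent to
\[
d\varsigma=-\big(A^*\varsigma-(\Pi+\eta)BB^*\varsigma+g+\eta f\big)dt+\widetilde\varsigma\,dW_0,\qquad\varsigma(T)=\zeta .
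\]
A backward stochastic evolution equation with a Lipschitz driver and square-integrable data has a unique mild solution \cite{HP}. Here that solution is given by \eqref{varsigma} and $\widetilde\varsigma=0$. Substituting $p=\eta x+\varsigma$ closes the forward equation, which then has a unique solution. Gr\"onwall's inequality, applied first to $\varsigma$ and then to $x$, gives \eqref{apriori}.
\end{proof}

\begin{proposition}\label{prop:basic}
\begin{itemize}
\item[(i)] If $T<T^*$, the game is well posed over $[0,T]$.
\item[(ii)] If $m_n(T)$ is bounded along a subsequence, then $T<T^*$. Along that subsequence, $\eta_n\to\eta$ strongly, uniformly on $[0,T]$.
\end{itemize}
\end{proposition}
\begin{proof}
Part (i) follows from Lemma \ref{lem:decouple}. For (ii), let $m$ be the bound. Choose a contraction interval of length $\delta$ that works for $A$, for all $A_n$ and for all terminal values of norm at most $m$. On $[T-\delta,T]\cap[0,T]$, the Picard iterates converge in the supremum norm at a rate independent of $n$. By induction, each iterate for $A_n$ converges strongly, uniformly in $t$, to the corresponding iterate for $A$. Hence $\eta_n\to\eta$ in the same sense, and $\|\eta\|\le m$ on this interval. Repeating the argument finitely many times, with strongly convergent terminal values, covers $[0,T]$.
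\end{proof}

In particular, the convergence assumption of \cite{LF} follows from the boundedness assumption. The question is whether (ii) has a converse.

\section{Yosida Hypothesis: An Exact Criterion}\label{sec:criterion}

Consider the condition
\begin{equation}\label{R}
\lim_{|y|\to\infty}\|R(\omega+iy,A)B\|=0. \tag{R}
\end{equation}
By the resolvent identity, it does not depend on the choice of $\omega>\alpha$.

\begin{theorem}[Exact Criterion]\label{thm:criterion}
Let $A$ generate a $C_0$-semigroup on $H$, and let $B\in\mc L(U;H)$.
\begin{itemize}
\item[(i)] Suppose that \eqref{R} holds. Then, for every game over $(A,B)$ and every $T>0$,
\[
T<T^*\iff\limsup_{n\to\infty}m_n(T)<\infty\iff\liminf_{n\to\infty}m_n(T)<\infty .
\]
\item[(ii)] Suppose that \eqref{R} fails. Then, for every $\tau>0$, there is a game over $(A,B)$ such that
\[
T^*=\infty\qquad\text{and}\qquad\lim_{n\to\infty}m_n(\tau)=\infty .
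\]
In this game $F_1,F_2,D,M,\widehat F_1$ vanish, $G$ is a positive multiple of an orthogonal projection, $\widehat F_2^{\,2}=0$ and $\|\widehat F_2\|=4$. The operators $\sigma,\sigma_0$ are arbitrary.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:normcont}
The equivalences in Theorem \ref{thm:criterion}(i) hold if $B$ is compact or if $S$ is norm continuous for $t>0$. If $B$ is surjective, they hold for all games over $(A,B)$ if and only if $S$ is norm continuous for $t>0$.
\end{corollary}
\begin{proof}
By the Riemann--Lebesgue lemma, $R(\omega+iy,A)\to0$ strongly, so \eqref{R} holds for compact $B$. A semigroup on a Hilbert space is norm continuous for $t>0$ if and only if $\|R(\omega+iy,A)\|\to0$ as $|y|\to\infty$; see \cite{You} or \cite[Theorem II.4.20]{EN}. Finally, a surjective $B$ has a bounded right inverse.
\end{proof}

\subsection{Sufficiency}
The semigroups $S_n$ converge only strongly in general. Under \eqref{R}, the associated control-to-state maps converge in norm.

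\begin{lemma}\label{lem:plancherel}
Suppose that \eqref{R} holds. For $F\in\mc L(H)$ and $n\le\infty$, let $S_n^F$ be the semigroup generated by $A_n+F$. Then, for each $T>0$,
\[
\delta_n(F):=\sup_{|v|\le1}\Big(\int_0^T\big|B^*\big(S_n^F(r)-S_\infty^F(r)\big)^*v\big|^2dr\Big)^{1/2}\longrightarrow0 .
\]
\end{lemma}
\begin{proof}
We have $\|S^F_n(t)\|\le M_Ae^{\beta t}$ with $\beta=2\alpha+M_A\|F\|$. Fix $\omega=2\beta+1$, and write $\lambda=\omega+iy$ and $R_n(\cdot)=R(\cdot,A_n+F)$. Then $\|R(\lambda,A_n)F\|\le\frac12$ and
\begin{equation}\label{perturb}
R_n(\lambda)=\big(I-R(\lambda,A_n)F\big)^{-1}R(\lambda,A_n).
\end{equation}
For finite $n\ge\omega$, set $\lambda_n=n\lambda/(n+\lambda)$. Then
\[
\operatorname{Re}\lambda_n\ge\frac{n\omega}{n+\omega}\ge\frac\omega2>\alpha,\qquad|\lambda_n|\ge\tfrac12\min(n,|\lambda|).
\]
The factorization $\lambda-A_n=(n+\lambda)(\lambda_n-A)R(n,A)$ gives
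\begin{equation}\label{yosres}
R(\lambda,A_n)=\frac1{n+\lambda}+\Big(\frac n{n+\lambda}\Big)^2R(\lambda_n,A).
\end{equation}
It follows that $R_n(\lambda)\to R_\infty(\lambda)$ in norm, uniformly for bounded $y$.

We next treat large $|y|$. If $\operatorname{Re}z\ge\omega/2$, the resolvent identity and the semigroup bound give
\[
\|R(z,A)B\|\le\min\Big\{(1+M_A)\big\|R(\tfrac\omega2+i\operatorname{Im}z,A)B\big\|,\ \frac{M_A\|B\|}{\operatorname{Re}z-\alpha}\Big\}.
\]
By \eqref{R}, this tends to zero as $|z|\to\infty$ in that half-plane. Fix $\varepsilon>0$. By \eqref{perturb} and \eqref{yosres}, there is $L$ such that $\|R_n(\lambda)B\|\le\varepsilon$ whenever $|y|\ge L$ and $L\le n\le\infty$. For these $y$ and $n$, the identity
\[
R_n(\lambda)B=R_n(\lambda+\varepsilon^{-1})\big(B+\varepsilon^{-1}R_n(\lambda)B\big)
\]
yields $|B^*R_n(\lambda)^*v|\le(\|B\|+1)\,|R_n(\lambda+\varepsilon^{-1})^*v|$. By Plancherel's theorem, for $|v|\le1$,
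\[
\frac1{2\pi}\int_{|y|\ge L}|B^*R_n(\lambda)^*v|^2dy\le(\|B\|+1)^2\int_0^\infty e^{-2(\omega+1/\varepsilon)r}|S_n^F(r)^*v|^2dr\le C\varepsilon .
\]
A second application of Plancherel's theorem gives
\[
e^{-2\omega T}\delta_n(F)^2\le\frac{\|B\|^2}{2\pi}\int_{-L}^L\|R_n(\lambda)-R_\infty(\lambda)\|^2dy+4C\varepsilon .
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}(i)]
By Proposition \ref{prop:basic}(ii), it suffices to bound $m_n(T)$ for large $n$ when $T<T^*$. Let $t_0\in[0,T)$. All constants below are independent of $t_0$.

On $C([t_0,T];H)\times L^2(t_0,T;U)$ define, for $n\le\infty$, the operator $\mc K_n(x,w)=(x^\sharp,B^*p^\sharp)$, where
\begin{align*}
\dot x^\sharp&=(A_n+F_1)x^\sharp-B(B^*\Pi x+w), & x^\sharp(t_0)&=0,\\
-\dot p^\sharp&=A_n^*p^\sharp+\Lambda x-\Pi Bw, & p^\sharp(T)&=Kx(T).
\end{align*}
Pairing with a unit vector bounds the first component of $(\mc K_n-\mc K_\infty)(x,w)$ by $\delta_n(F_1)\|B^*\Pi x+w\|_{L^2}$. Minkowski's inequality bounds the second by $\delta_n(0)\big(|Kx(T)|+\|\Lambda x-\Pi Bw\|_{L^1}\big)$. Hence
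\begin{equation}\label{Kconv}
\|\mc K_n-\mc K_\infty\|\le C\big(\delta_n(F_1)+\delta_n(0)\big)\longrightarrow0 .
\end{equation}

Given $z=(x,w)$, write $z-\mc K_\infty z=(d_1,d_2)$. Then $(x^\sharp,p^\sharp)$ solves \eqref{fb} with $\sigma_0=0$, $x_0=0$ and
\[
f=-B(B^*\Pi d_1+d_2),\qquad g=\Lambda d_1-\Pi Bd_2,\qquad\zeta=Kd_1(T).
\]
By \eqref{apriori}, $\|\mc K_\infty z\|\le C\|z-\mc K_\infty z\|$, and so $\|z\|\le C\|z-\mc K_\infty z\|$. In view of \eqref{Kconv}, there is $n_0$, independent of $t_0$, such that
\begin{equation}\label{stable}
\|z\|\le C\|z-\mc K_nz\|\qquad\text{for all $z$ and all $n\ge n_0$.}
\end{equation}

Let $n\ge n_0$, and suppose that $\eta_n$ exists on $[t_0,T]$. For $x_0\in H$, Lemma \ref{lem:decouple} gives a solution of \eqref{fb} with generator $A_n$, with $\sigma_0,f,g,\zeta$ equal to zero, and with $p=\eta_nx$. The vector $z=(x,B^*p)$ satisfies
\[
z-\mc K_nz=\big(S_n^{F_1}(\cdot-t_0)x_0,\,0\big).
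\]
Thus $\|z\|\le C|x_0|$ by \eqref{stable}. The backward equation then gives $|\eta_n(t_0)x_0|=|p(t_0)|\le C|x_0|$. This bound holds at every $t_0\in[0,T)$ reached by $\eta_n$. It excludes blow-up on $[0,T]$ and gives $m_n(T)\le C$.
\end{proof}

\subsection{Necessity}
If \eqref{R} fails, there are infinitely many orthogonal directions that the control steers almost equally well. A given Yosida approximation reproduces the early directions and damps the late ones. We couple early and late directions so that their effects nearly cancel in the exact game. The approximation destroys this cancellation.

We write $(e_k)$ for the standard basis of $\ell^2$.

\begin{lemma}\label{lem:vectors}
Suppose that \eqref{R} fails, and let $\tau>0$. There are an orthonormal sequence $(v_k)$ in $H$ and a continuous nondecreasing function $\kappa$ on $[0,\tau]$, with $\kappa(0)=0<\kappa(\tau)$, having the following properties.
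\begin{itemize}
\item[(i)] For each fixed $n$, $R(n,A^*)v_k\to0$ as $k\to\infty$.
\item[(ii)] Let $E:\ell^2\to H$ be the isometry $Ee_k=v_k$, and let $\Gamma(s)=\int_0^sE^*S(r)BB^*S^*(r)E\,dr$. Then
\begin{equation}\label{gram}
\sum_{k,l}\ \sup_{0\le s\le\tau}\big|\langle(\Gamma(s)-\kappa(s)I)e_k,e_l\rangle\big|\le\frac{\kappa(\tau)}{140}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
There are $c>0$, real numbers $y_k$ with $|y_k|\to\infty$, and complex unit vectors $w_k$ such that $z_k=R(\omega+iy_k,A)^*w_k$ satisfies $|B^*z_k|\ge c$. Both $z_k$ and
\[
h_k:=(A^*+iy_k)z_k=\omega z_k-w_k
\]
are bounded sequences. Hence $|e^{iy_kr}S^*(r)z_k-z_k|\le Cr$ for $r\le\tau$, uniformly in $k$. It follows that
\begin{equation}\label{observed}
\liminf_k\int_0^\tau|B^*S^*(r)z_k|^2dr>0 .
\end{equation}
Moreover, for fixed $n$,
\begin{equation}\label{high}
R(n,A^*)z_k=\frac{z_k+R(n,A^*)h_k}{n+iy_k}\longrightarrow0 .
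\end{equation}

Replace $z_k$ by its real or imaginary part, whichever contributes more to the integral in \eqref{observed}, and normalize. The norms involved are bounded above and away from zero, so \eqref{observed} and the limit in \eqref{high} persist. That limit and the density of $\mc D(A)$ imply that the new sequence tends weakly to zero. The Gram--Schmidt process along a sufficiently sparse subsequence therefore changes its terms by $o(1)$. We obtain an orthonormal sequence $(v_k)$ satisfying (i) and \eqref{observed}.

The functions $s\mapsto\int_0^s|B^*S^*(r)v_k|^2dr$ are equi-Lipschitz on $[0,\tau]$. Along a subsequence they converge uniformly to a function $\kappa$, and $\kappa(\tau)>0$. For fixed $k$, the vectors $\int_0^sS(r)BB^*S^*(r)v_k\,dr$, $s\le\tau$, form a compact set. Their inner products with $v_l$ thus tend to zero uniformly in $s$ as $l\to\infty$. Since $\Gamma(s)$ is symmetric, a further subsequence satisfies \eqref{gram}.
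\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}(ii)]
Take $v_k,E,\Gamma,\kappa$ from Lemma \ref{lem:vectors}, and set
\[
\gamma=7/\kappa(\tau),\qquad G=\gamma EE^* .
\]
Let $F_1,F_2,D,M,\widehat F_1$ vanish. This determines $\Pi$ and gives $\Lambda=0$. By \eqref{gram}, for $s\le\tau$,
\begin{equation}\label{gram2}
\|\Gamma(s)-\kappa(s)I\|\le\frac1{20\gamma},\qquad\lim_{k\to\infty}(\Gamma(s)-\kappa(s)I)e_k=0 .
\end{equation}

\emph{Step 1: Response to a terminal perturbation.} Take $T=\tau$. Choose $s_*\in(0,\tau)$ with $\gamma\kappa(s_*)=1$, and put $t_*=\tau-s_*$. For $v\in H$ and $n\le\infty$, solve successively
\begin{equation}\label{response}
\begin{aligned}
-\dot p&=(A_n^*-\Pi BB^*)p, & p(\tau)&=v,\\
\dot x&=(A_n-BB^*\Pi)x-BB^*p, & x(t_*)&=0,
\end{aligned}
\end{equation}
and define $\Theta_nv=-x(\tau)$. These operators do not involve $\widehat F_2$. The strong convergence of $S_n$ and $S_n^*$, together with Gr\"onwall's inequality, gives
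\begin{equation}\label{early}
\Theta_nv\to\Theta_\infty v\qquad\text{for every }v\in H .
\end{equation}

Applying $B^*$ to the mild form of the first equation in \eqref{response} gives a Volterra equation for $B^*p$, whose kernel is bounded uniformly in $n$. Therefore
\[
|\Theta_nv|\le C\|B^*p\|_{L^2}\le C\|B^*S_n^*(\cdot)v\|_{L^2(0,\tau)} .
\]
We have $S_n^*(r)=e^{-nr}\exp\big(n^2rR(n,A^*)\big)$. By Lemma \ref{lem:vectors}(i), $S_n^*(r)v_k-e^{-nr}v_k\to0$ uniformly on $[0,\tau]$ as $k\to\infty$. Hence there is a constant $C_1>0$ such that
\begin{equation}\label{late}
\limsup_{k\to\infty}|\Theta_nv_k|\le C_1n^{-1/2}\qquad\text{for every finite }n .
\end{equation}

Now let $n=\infty$ and $v=E\phi$ with $\phi\in\ell^2$. By \eqref{prod}, the function $y=p+\Pi x$ satisfies
\[
-\dot y=A^*y,\qquad y(\tau)=E\big(\phi+\gamma E^*x(\tau)\big),\qquad\dot x=Ax-BB^*y .
\]
Thus $E^*x(\tau)=-\Gamma_*\big(\phi+\gamma E^*x(\tau)\big)$, where $\Gamma_*=\Gamma(s_*)\ge0$. It follows that
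\[
E^*\Theta_\infty E=(I+\gamma\Gamma_*)^{-1}\Gamma_*=\frac1{2\gamma}I+\frac12(I+\gamma\Gamma_*)^{-1}\big(\Gamma_*-\gamma^{-1}I\big).
\]
By \eqref{gram2},
\begin{equation}\label{exactresponse}
E^*\Theta_\infty v_k-\frac{e_k}{2\gamma}\longrightarrow0\qquad\text{as }k\to\infty .
\end{equation}

\emph{Step 2: Choice of the coupling.} By \eqref{early}, we can choose $n_1<n_2<\cdots$ such that
\[
|(\Theta_n-\Theta_\infty)v_{2j}|\le1/j\qquad\text{for }n\ge n_j .
\]
By \eqref{late}, we can then choose odd integers $b_1<b_2<\cdots$ such that
\[
|\Theta_nv_{b_j}|\le2C_1n^{-1/2}\qquad\text{for }n_j\le n<n_{j+1}.
\]
Define
\[
N\phi=\sum_j\langle\phi,e_{2j}-e_{b_j}\rangle\,(e_{2j}+e_{b_j}),\qquad\widehat F_2=2ENE^* .
\]
The index pairs are disjoint, so $N^2=0$ and $\|N\|=2$. We have $K=-2\gamma ENE^*$ and $G+K=E\Delta E^*$, where
\[
\Delta=\gamma(I-2N),\qquad\Delta^{-1}=\gamma^{-1}(I+2N),\qquad\|\Delta\|\le5\gamma,\qquad\|\Delta^{-1}\|\le5/\gamma .
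\]

\emph{Step 3: The exact equation is solvable over every horizon.} We claim that $I+\Gamma(s)\Delta$ is invertible for all $s\ge0$. For $s\le\tau$, put $r=\gamma\kappa(s)\ge0$. Then
\[
(I+\kappa(s)\Delta)^{-1}=\frac{I}{1+r}+\frac{2rN}{(1+r)^2}
\]
has norm at most $2$, while $\|(\Gamma(s)-\kappa(s)I)\Delta\|\le\frac14$. This proves the claim for $s\le\tau$. For $s\ge\tau$ we have $\Gamma(s)\ge\Gamma(\tau)\ge(6/\gamma)I$. Hence $\|\Delta^{-1}\Gamma(s)^{-1}\|\le\frac56$, and
\[
I+\Gamma(s)\Delta=\Gamma(s)\Delta\big(I+\Delta^{-1}\Gamma(s)^{-1}\big)
\]
is again invertible.

The function $\Gamma$ is norm continuous and strongly continuously differentiable. So is
\[
\Xi(s)=E\Delta\big(I+\Gamma(s)\Delta\big)^{-1}E^*,
\]
and $\Xi'=-\Xi SBB^*S^*\Xi$ with $\Xi(0)=G+K$. Integrating this identity shows that, for any $T$, the function $Y(t)=S^*(T-t)\Xi(T-t)S(T-t)$ satisfies \eqref{mild} with $Z=-YBB^*Y$ and $Y(T)=G+K$. Therefore $\eta=Y-\Pi$ solves \eqref{ric} for all $t\le T$, and $T^*=\infty$.

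\emph{Step 4: The approximations are unbounded.} For $n_j\le n<n_{j+1}$, let $v^{(n)}=v_{2j}+v_{b_j}$. By Step 2 and \eqref{exactresponse}, as $n\to\infty$,
\[
E^*\Theta_nv^{(n)}=\frac{e_{2j}}{2\gamma}+o(1),\qquad\text{and hence}\qquad K\Theta_nv^{(n)}=-v^{(n)}+o(1).
\]
The solution of \eqref{response} with $v=v^{(n)}$ solves \eqref{fb} on $[t_*,\tau]$ with generator $A_n$, with $\sigma_0,x_0,f,g$ equal to zero, and with
\[
\zeta=v^{(n)}+K\Theta_nv^{(n)}=o(1).
\]
However, $|p(\tau)|=\sqrt2$. If $m_n(\tau)$ were bounded along a subsequence, then \eqref{apriori} would hold along it with a fixed constant. This is a contradiction.
\end{proof}

\begin{remark}
Condition \eqref{R} holds for analytic semigroups, and for delay models with a bounded control operator and finitely many controls. It fails for transport with $B=I$. It also fails for the Dirichlet wave equation on a bounded domain with $Bu=(0,u)$: the unit eigenvectors $z_k$ of the skew-adjoint generator have unbounded frequencies and satisfy $|B^*z_k|^2=\frac12$.
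\end{remark}

\section{General Approximation Schemes: A Sharp Horizon Barrier}\label{sec:barrier}

The game of Theorem \ref{thm:criterion}(ii) is tailored to the Yosida scheme. We now consider a class of games for which the same obstruction affects a wide family of schemes at once.

\subsection{Scalar Transport Games}
Let $H=U=L^2(0,\infty)$ and $a\in\mathbb R$. Let $A=a-\partial_\xi$ with zero boundary value at $\xi=0$, so that
\[
(S(t)x)(\xi)=e^{at}x(\xi-t)\mathbf 1_{\{\xi>t\}},\qquad(S^*(t)x)(\xi)=e^{at}x(\xi+t).
\]
A \emph{scalar transport game} has $B=I$ and $D=F_2=0$, and its coefficients $F_1,M,G,\widehat F_1,\widehat F_2$ are multiples of the identity, which we identify with numbers.

Since $S^*(t)S(t)=e^{2at}I$, the operator $\Pi(t)$ is also scalar. The equations for $\eta$ and for $\Pi+\eta$ both take the form
\begin{equation}\label{scalarop}
\dot Y+\sA^*Y+Y\sA+2b(T-t)Y-Y^2+\ell(T-t)I=0,\qquad Y(T)=hI,
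\end{equation}
with $\sA=A$ and continuous real functions $b,\ell$ on $[0,\infty)$. Their data are, respectively,
\begin{align}
(b,\ell,h)&=\big(\tfrac12F_1-\Pi,\ \Lambda,\ K\big),\label{data1}\\
(b,\ell,h)&=\big(\tfrac12F_1,\ M-M\widehat F_1,\ G-G\widehat F_2\big),\label{data2}
\end{align}
where $\Pi$ and $\Lambda$ are viewed as functions of $T-t$. Changing $\sA$ with the data \eqref{data1} keeps the exact $\Pi$, as in \cite{FGG,LF}. Changing $\sA$ with the data \eqref{data2} amounts to changing the generator in the game itself.

\begin{definition}\label{def:reg}
A \emph{regularization} of $A$ is a sequence of generators $\sA_n$ of $C_0$-semigroups $\sS_n$ on closed subspaces $H_n\subset H$, with orthogonal projections $P_n$, such that:
\begin{itemize}
\item[(i)] each $\sS_n$ is eventually norm continuous;
\item[(ii)] $\sS_n^*(t)P_nv\to S^*(t)v$ uniformly for $t\in[0,1]$, for every $v\in H$.
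\end{itemize}
\end{definition}

Condition (i) holds for all bounded generators, hence for all finite-dimensional schemes, and also for analytic semigroups. Convergence of the adjoints is a standard requirement in the approximation of Riccati equations \cite{Gibson}. The Yosida approximations form a regularization.

Let $\theta(\sA)$ be the lifespan of \eqref{scalarop}. For $c\in\mathbb R$, let $T_c\in(0,\infty]$ be the blow-up time of the scalar equation
\begin{equation}\label{scalar}
\rho_c'=2\big(a-c+b(s)\big)\rho_c-\rho_c^2+\ell(s),\qquad\rho_c(0)=h .
\end{equation}

\begin{theorem}[Sharp Horizon Barrier]\label{thm:barrier}
Let $A=a-\partial_\xi$, let $b,\ell$ be continuous, and let $h\in\mathbb R$. Then $\theta(A)=T_0$, whereas every regularization of $A$ satisfies
\begin{equation}\label{barrier}
\limsup_{n\to\infty}\theta(\sA_n)\le\inf_{c\ge0}T_c .
\end{equation}
The Yosida approximations attain this bound: $\lim_n\theta(A_n)=\inf_{c\ge0}T_c$.
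\end{theorem}

Thus every regularization behaves as though all damping rates $c\ge0$ were present. The first lemma explains why.

\begin{lemma}\label{lem:pseudo}
For every regularization and every $c>0$, there are $y_n\in\mathbb R$ and complex unit vectors $z_n\in\mc D(\sA_n)$, defined for large $n$, such that
\[
\big|(\sA_n-(a-c)-iy_n)z_n\big|\longrightarrow0 .
\]
\end{lemma}
\begin{proof}
Put $\mu=a-c$ and $v(\xi)=e^{-c\xi}$, so that $S^*(t)v=e^{\mu t}v$. Let $w_n=\int_0^1e^{-\mu t}\sS_n^*(t)P_nv\,dt$. By Definition \ref{def:reg}(ii), $w_n\to v\neq0$ and
\[
(\sA_n^*-\mu)w_n=e^{-\mu}\sS_n^*(1)P_nv-P_nv\longrightarrow0 .
\]
Hence $\varepsilon_n:=|(\sA_n^*-\mu)w_n|/|w_n|\to0$.

Suppose first that $\mu$ is in the resolvent set of $\sA_n$. Then $\|R(\mu,\sA_n)\|=\|R(\mu,\sA_n^*)\|\ge1/\varepsilon_n$. We take $y_n=0$ and a unit vector $z_n$ with $|(\sA_n-\mu)z_n|\le2\varepsilon_n$.

Suppose instead that $\mu$ is in the spectrum. The spectrum of the generator of an eventually norm-continuous semigroup has bounded intersection with every right half-plane \cite[Theorem II.4.18]{EN}. The line $\mu+i\mathbb R$ therefore contains a boundary point $\mu+iy_n$ of the spectrum. Such a point is an approximate eigenvalue, so we can choose $z_n$ with error at most $1/n$.
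\end{proof}

No such vectors exist for $A$ itself, because $\operatorname{Re}\langle(A-a+c-iy)z,z\rangle=c|z|^2$. The second lemma is Jacobi's classical necessary condition, whose proof we include.

\begin{lemma}\label{lem:jacobi}
If $T>T_c$, there is a real $\psi\in H^1(0,T)$ with $\psi(T)=0$ and
\[
j_c(\psi):=h\psi(0)^2+\int_0^T\Big(\big(\psi'+(a-c+b)\psi\big)^2+\ell\psi^2\Big)ds<0 .
\]
\end{lemma}
\begin{proof}
Put $k=a-c+b$, and solve
\[
X_1'=-kX_1+X_2,\qquad X_2'=\ell X_1+kX_2,\qquad(X_1,X_2)(0)=(1,h).
\]
Then $\rho_c=X_2/X_1$. Hence $T_c$ is the first zero of $X_1$, and $X_2(T_c)\ne0$. Let $\psi_0=X_1\mathbf 1_{[0,T_c]}$. For $\chi\in H^1(0,T)$, the bilinear form associated with $j_c$ satisfies
\[
j_c(\psi_0,\chi)=h\chi(0)+\int_0^{T_c}(X_2\chi)'\,ds=X_2(T_c)\chi(T_c).
\]
Thus $j_c(\psi_0)=0$, while $j_c(\psi_0,\chi)\ne0$ for $\chi(s)=T-s$. Take $\psi=\psi_0+\varepsilon\chi$, with $\varepsilon$ small and of the appropriate sign.
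\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Since $S^*(t)S(t)=e^{2at}I$, the function $\rho_0(T-t)I$ is the mild solution of \eqref{scalarop} for $\sA=A$. Hence $\theta(A)=T_0$.

For any generator $\sA$, the solution $Y$ of \eqref{scalarop} is self-adjoint by uniqueness. Suppose that it exists on $[t_0,T]$, and let $\dot x=\sA x+b(T-t)x+u$ with $u\in L^2$. Then \eqref{quad} gives
\begin{equation}\label{square}
\mc J(x,u):=h|x(T)|^2+\int_{t_0}^T\big(|u|^2+\ell(T-t)|x|^2\big)dt=\langle Y(t_0)x(t_0),x(t_0)\rangle+\int_{t_0}^T|u+Yx|^2dt .
\end{equation}
Adding real and imaginary parts extends this identity to complex $x$ and $u$.

\emph{Step 1: Upper bound for every regularization.} Let $T>\inf_{c\ge0}T_c$. By Lemma \ref{lem:jacobi}, there are $c\ge0$ and $\psi$ with $\psi(T)=0$ and $j_c(\psi)<0$. Since $j_c(\psi)$ is continuous in $c$, we may assume $c>0$. With $y_n,z_n$ from Lemma \ref{lem:pseudo}, set
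\[
x_n(t)=\psi(T-t)e^{iy_nt}z_n,\qquad u_n=\dot x_n-\sA_nx_n-b(T-t)x_n .
\]
Then $x_n(0)=0$ and, in $L^2(0,T)$,
\[
u_n(t)=-\big(\psi'+(a-c+b)\psi\big)(T-t)\,e^{iy_nt}z_n+o(1).
\]
Taking $t_0=0$, we obtain $\mc J(x_n,u_n)\to j_c(\psi)<0$. If \eqref{scalarop} with generator $\sA_n$ were solvable on $[0,T]$, then \eqref{square} would give $\mc J(x_n,u_n)\ge0$. Hence $\theta(\sA_n)\le T$ for all large $n$, which proves \eqref{barrier}.

\emph{Step 2: Lower bound for the Yosida scheme.} Let $T<\inf_{c\ge0}T_c$. There are $\delta>0$ and $C$ such that
\begin{equation}\label{rhobound}
|\rho_c(s)|\le C\qquad\text{for }0\le s\le T,\quad c\ge-\delta .
\end{equation}
Indeed, for all sufficiently large $c$, the interval $[-|h|-1,|h|+1]$ is invariant under \eqref{scalar} on $[0,T]$. The remaining compact range of $c$ is covered by continuous dependence on the parameter.

Regard $H$ as a subspace of $L^2(\mathbb R)$, by extension by zero, and let $\widehat A=a-\partial_\xi$ on $L^2(\mathbb R)$. Its semigroup restricts to $S$ on $H$. Hence its Yosida approximation $\widehat A_n$ restricts to $A_n$. The operator $\widehat A_n$ is the Fourier multiplier with symbol $n^2/(n-a+iy)-n$. Write the real part of this symbol as $a-c_n(y)$. For large $n$, the function $c_n$ is even and bounded, and
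\[
c_n(y)\ge-\frac{a^2}{n-a}\ge-\delta .
\]
The multiplier $\widehat Y_n(t)$ with symbol $\rho_{c_n(y)}(T-t)$ therefore solves \eqref{scalarop} for $\widehat A_n$ on $[0,T]$. By \eqref{rhobound}, $\|\widehat Y_n\|\le C$.

Suppose that the solution $Y_n$ for $A_n$ exists on $[t_0,T]\subset[0,T]$. Let $x$ start from $x_0\in H$ under the feedback $u=-Y_nx$. The pair $(x,u)$ is also a trajectory for $\widehat A_n$. Applying \eqref{square} to both generators gives
\[
\langle Y_n(t_0)x_0,x_0\rangle=\mc J(x,u)\ge\langle\widehat Y_n(t_0)x_0,x_0\rangle\ge-C|x_0|^2 .
\]
Taking $u=0$ in \eqref{square} gives $\langle Y_n(t_0)x_0,x_0\rangle\le C|x_0|^2$. Thus $\|Y_n(t_0)\|\le C$ uniformly in $t_0$, which excludes blow-up on $[0,T]$. Hence $\theta(A_n)>T$ for all large $n$.
\end{proof}

\subsection{An Explicit Game}
Take $A=-\partial_\xi$, and consider the dynamics and cost
\begin{equation}\label{example}
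\begin{gathered}
dx=(Ax+u+4\bar x)\,dt+\sigma\,dW+\sigma_0\,dW_0,\\
\mathbb E\int_0^T\big(|x-5\bar x|^2+|u|^2\big)dt+\mathbb E\,|x(T)+\bar x(T)|^2 .
\end{gathered}
\end{equation}
Given a regularization, the $n$-th \emph{regularized game} is obtained by replacing $H,U,A,\sigma,\sigma_0$ with $H_n,H_n,\sA_n,P_n\sigma,P_n\sigma_0$. Denote the lifespan of its decoupling equation by $T_n^*$. Let $x_1=4.4934\ldots$ be the first positive root of $\tan x=x$, and set
\[
\overline T=\tfrac12\sqrt{1+x_1^2}=2.30\ldots
\]

\begin{corollary}\label{cor:example}
The game \eqref{example} is well posed over every horizon, with $\Pi\equiv\eta\equiv I$. For every regularization of $A$, the following statements hold.
\begin{itemize}
\item[(i)] If $T>\overline T$, then for all large $n$, equation \eqref{ric} with $\sA_n$ in place of $A$ and with the same scalar coefficients has no solution on $[0,T]$.
\item[(ii)] The regularized games satisfy $\limsup_nT_n^*\le\overline T/2$.
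\item[(iii)] Suppose also that each $H_n$ is finite dimensional and that $\sigma_0Q_0\sigma_0^*$ is injective. If $T>\overline T/2$, then for all large $n$, the consistency equations of the regularized game have no solution on $[0,T]$, for any initial mean.
\end{itemize}
For the Yosida approximations, the lifespans in (i) and (ii) converge to $\overline T$ and $\overline T/2$, respectively.
\end{corollary}
\begin{proof}
Here $a=0$, $M=G=1$, $F_1=4$, $\widehat F_1=5$ and $\widehat F_2=-1$. Thus $\Pi\equiv1$, and the data \eqref{data1} are $(1,-1,1)$. Equation \eqref{scalar} becomes
\[
\rho_c'=2(1-c)\rho_c-\rho_c^2-1,\qquad\rho_c(0)=1 .
\]
We have $\rho_0\equiv1$, so $\eta\equiv I$, and Proposition \ref{prop:basic}(i) gives well-posedness.

For $c\ge2$, the interval $[-1,1]$ is invariant, so $T_c=\infty$. For $0<c<2$, write $1-c=\cos\varphi$ with $0<\varphi<\pi$. Then
\[
T_c=\int_{-\infty}^1\frac{d\rho}{(\rho-\cos\varphi)^2+\sin^2\varphi}=\frac{\pi+\varphi}{2\sin\varphi}.
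\]
The minimum is attained where $\tan\varphi=\pi+\varphi$, that is, where $\pi+\varphi=x_1$. Its value is $1/(2\cos\varphi)=\overline T$.

The data \eqref{data2} are $(2,-4,2)$. The corresponding solutions of \eqref{scalar} are $2\rho_{c/2}(2s)$, so the infimum of their blow-up times is $\overline T/2$. Theorem \ref{thm:barrier} now gives (i), (ii) and the last assertion.

For (iii), take $n$ so large that $T_n^*<T$, and let $\eta^{(n)}$ be the decoupling operator of the regularized game. Suppose that a solution exists. Apply Lemma \ref{lem:decouple} on $[t_0,T]$ for $t_0\downarrow T-T_n^*$. This gives $\widetilde p=\eta^{(n)}P_n\sigma_0$ almost everywhere on $(T-T_n^*,T]$. The operator $P_n\sigma_0Q_0\sigma_0^*P_n$ is positive definite on the finite-dimensional space $H_n$. Hence $\|\widetilde p(t)\|_{\mc L_2}\ge k_n\|\eta^{(n)}(t)\|$ for some $k_n>0$. By \eqref{rate}, $\widetilde p$ is not square integrable, which is a contradiction.
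\end{proof}

\subsection{Discussion of Assumptions}
Finite-dimensional regularizations of $A=-\partial_\xi$ exist. For instance, one may compress the dissipative operators $A_n$ to the spans of sufficiently long initial segments of an orthonormal basis. Corollary \ref{cor:example}(iii) is therefore not vacuous.

The drift coupling in \eqref{example} only serves to make the constants explicit. The barrier also occurs with $F_1=0$ and self-adjoint data, which is the setting of \cite{FGG}. Take $a=1$, $F_1=0$, $M=G=\gamma>0$ and $\widehat F_1=-\widehat F_2=1/\gamma$. With the data \eqref{data2},
\[
\rho_0'=\gamma-(\rho_0-1)^2,\qquad\rho_0(0)=1+\gamma,
\]
so $\rho_0$ stays bounded and $T^*=\infty$. With the data \eqref{data1},
\[
\rho_1'=-2\Pi\rho_1-\rho_1^2-1,\qquad\rho_1(0)=1,
\]
where $\Pi=O(\gamma)$ on bounded intervals. As $\gamma\to0$, the function $X_1$ in the proof of Lemma \ref{lem:jacobi} tends to $\cos s+\sin s$, which is negative at $s=3$. Hence $T_1<3$ for small $\gamma$. Every regularization then fails over the horizon $3$ for all large $n$.

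Theorem \ref{thm:barrier} concerns schemes that keep the control operator equal to the identity on $H_n$, and this restriction matters. Replace $B$ in \eqref{example} by an orthogonal projection of finite rank. Identity \eqref{square} then holds for controls in the range of $B$, with $|u+BYx|^2$ in the last integral. Restricting the controls can only increase the minimum of $\mc J$, so $\Pi+\eta\ge2I$ as long as it exists. The zero control bounds it from above. Thus $T^*=\infty$ again, and by Corollary \ref{cor:normcont} the Yosida hypothesis now holds over every horizon.

\section{Concluding Remarks}
For LQ MFGs with additive common noise and a bounded control operator, condition \eqref{R} marks the exact reach of the Yosida hypothesis. When it holds, the hypothesis is equivalent to the solvability of the decoupling equation. When it fails, the hypothesis can break down over any prescribed horizon in a game that is well posed over all horizons. For scalar transport games, no regularization in the sense of Definition \ref{def:reg} reaches further than the Yosida scheme. We have not determined which other generators admit a game that defeats all regularizations.

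\end{document}
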